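# On M-bias, bias amplification and their removal when covariates are recorded at random

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjustment for pre-exposure covariates can create M-bias and amplify unmeasured confounding. We study these biases when each member of a large sufficient set of covariates is recorded independently with known probability. The target is the exposure coefficient in the linear or additive regression on the complete set, and sampling error is ignored. We assume bounded variances, a residual exposure variance bounded away from zero, and a bounded sum of squared covariate contributions to the exposure.

Our main result is that if no single contribution exceeds δ, the target can be recovered with an error that vanishes with δ, uniformly over the number of covariates and their joint distribution. Confounder-selection cannot achieve this. Under a similar sum-of-squares bound for the outcome, we find the exact worst-case bias and M-bias of adjusting for all recorded covariates, and show that no selection rule has a smaller worst-case bias. When the exposure contributions stay below δ along the entire ridge path and covariates may be vector-valued, the minimax error is of order 1/log(1/δ) with the outcome bound, and the square root of this without it.

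**Keywords:** Bias amplification; Causal inference; Confounder selection; Identification; M-bias; Ridge regression; Unmeasured confounding.

## 1 Introduction

Whether to adjust for all available pre-exposure covariates is a long-standing question. Adjustment may open collider paths, which gives M-bias [2,3], and it may amplify the bias due to omitted confounders [4]. Vansteelandt, Bekaert and Claeskens [1] quantify both phenomena for one covariate in a Gaussian path diagram. They expect M-bias to be common in high dimensions but usually small, since it is of fourth order in the path coefficients. They also point out that these biases stem from unmeasured variables, so that the analyst can neither gauge nor prevent them.

That is true when nothing is known about which variables went unmeasured. We show that it ceases to be true when there are many covariates, none of which dominates the exposure, and when being recorded is unrelated to a covariate's causal role.

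The idea of viewing the recorded covariates as a random sample of all covariates is due to Altonji, Elder and Taber [5]. They combine it with a further restriction on the covariates to motivate a moment condition, and later work derives set estimates from a factor model [6]. Oster's correction [7] takes the omitted index to be uncorrelated with the recorded covariates, which excludes M-bias. Diegert, Masten and Poirier [8] show that the usual benchmark for that correction can fail under random sampling of dependent covariates. Loh and Vansteelandt [9] extrapolate a sequence of adjusted estimates as a sensitivity analysis. We know of no earlier result showing that random recording determines the effect under unrestricted dependence between covariates.

In Section 2 we give sharp bounds on the bias of adjustment. Adjusting for everything turns out to be minimax among selection rules, but its worst-case M-bias is at least half of its worst-case total bias. In Sections 3.1 and 3.2 we construct, from the recorded variables, an instrument that removes M-bias, amplification and unmeasured confounding together. In Section 3.3 we determine the best attainable accuracy under a stronger form of non-dominance. All proofs are in the Appendix.

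## 2 Confounder-selection

### 2.1 Covariates recorded at random

Let $A$ be the exposure and $Y$ the outcome, both centred and of finite variance. Let $L_1,\dots,L_p$ be scalar or vector-valued covariates which together suffice to control for confounding. We call their joint law with $(A,Y)$ a *system*.

Write $\langle\cdot,\cdot\rangle$ for covariance and $\|\cdot\|$ for standard deviation. Let $\mathcal H_j$ be the space of centred linear functions of $L_j$, or else the space of all its centred square-integrable functions. These choices give linear and additive regression, and all results hold for both. Let $P_j$ be the projection on $\mathcal H_j$, and $Q_T$ the projection on the orthogonal complement of $\sum_{j\in T}\mathcal H_j$. Adjustment for the set $T$ yields
$$\tau_T=\langle Q_TA,Y\rangle/\|Q_TA\|^2 .$$

The target is $\tau=\tau_{\{1,\dots,p\}}$. It is the causal effect when $E(Y\mid A,L)$ is a multiple of $A$ plus a linear (or additive) function of $L$. If instead $E(A\mid L)$ is linear (or additive), it equals $E\{\mathrm{Cov}(A,Y\mid L)\}/E\{\mathrm{Var}(A\mid L)\}$, the weighted effect targeted by G-estimation [10,11].

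With $Q=Q_{\{1,\dots,p\}}$, put
$$e=QA,\qquad f=A-e,\qquad g=(I-Q)(Y-\tau A).$$
Fix $V\ge1$ and $\sigma>0$. We use the following conditions, in which the bound 1 fixes the units.

- **(A)** $\|e\|\ge\sigma$, $\|f\|^2\le V$, $\|g\|^2\le V$, and $f=\sum_jf_j$ with $f_j\in\mathcal H_j$ and $\sum_j\|f_j\|^2\le1$.
- **(B)** In that representation, $\max_j\|f_j\|\le\delta$.
- **(C)** $g=\sum_jg_j$ with $g_j\in\mathcal H_j$ and $\sum_j\|g_j\|^2\le1$.

In linear regression on standardized covariates, $\|f_j\|$ is the absolute value of the $j$th coefficient in the exposure model.

Each covariate is recorded independently with known probability $q\in(0,1)$, once for the whole study. The analyst learns the recorded set $S$ and the law of $(A,Y,L_S)$. A *rule* is a possibly randomized function of these data, and may depend on $q,V,\sigma,\delta$. The symbols $\mathbb E$ and $\mathbb P$ refer only to $S$ and the analyst's randomization.

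### 2.2 M-bias and bias amplification

For any $r$ in the closure of $\sum_j\mathcal H_j$, the definitions give
$$\frac{\langle e+r,Y\rangle}{\langle e+r,A\rangle}-\tau=\frac{\langle r,g\rangle}{\|e\|^2+\langle r,f\rangle},\tag{1}$$
provided the denominator is nonzero. The choice $r=Q_Tf$ gives the bias of $\tau_T$. Its numerator contains residual confounding and M-bias, and its denominator produces amplification. Define
$$v=\frac{V(1-q)}{Vq+1-q},\qquad v_0=\min(v,\sigma^2).$$

**Theorem 1.** *Assume (A) and (C).*

*(i) Adjustment for all recorded covariates satisfies*
$$\mathbb E|\tau_S-\tau|\le\frac{\sqrt{vv_0}}{v_0+\sigma^2}.\tag{2}$$

*(ii) If each covariate with $f_j\neq0$ is independent of each covariate with $g_j\ne0$, then $\tau_\emptyset=\tau$ and*
$$\mathbb E|\tau_S-\tau|\le\frac{v}{2\sigma\sqrt{v+\sigma^2}}.\tag{3}$$

*(iii) For every $\delta>0$, both bounds are approached by systems with scalar normal covariates that also satisfy (B). The systems approaching (2) have $\tau_T\ge\tau_S\ge\tau$ for all $T\subseteq S$.*

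Hence no way of selecting a subset of $S$, or of averaging over subsets with nonnegative weights, has a worst case below (2). This includes focused selection [1].

In (ii), all bias is created by the adjustment. Bound (3) is always at least half of (2), and their ratio tends to 1 as $\sigma\to0$. The fourth-order argument for a single covariate thus gives no protection when there are many.

## 3 Bias removal

### 3.1 Identification

**Theorem 2.** *Fix $q\in(0,1)$, $V$ and $\sigma$. There are rules $\hat\tau_\delta$ such that*
$$\lim_{\delta\to0}\ \sup\ \mathbb E|\hat\tau_\delta-\tau|=0,$$
*where the supremum is over all $p$ and all systems satisfying (A) and (B).*

The covariates may contain arbitrary colliders, strong factors and exact collinearities. The unrecorded ones need not be predictable from the recorded ones, and $q$ may be small. Condition (C) is not required.

Neither restriction on the $f_j$ can be dropped. Without (B), a single strong confounder may be missed, with probability $1-q$. The end of the Appendix shows that the theorem also fails without the bound on $\sum_j\|f_j\|^2$.

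### 3.2 Construction of the instrument

By (1), it is enough to find a function $Z=e+r$ of $(A,L_S)$ for which $r$ is nearly uncorrelated with $f$ and $g$. Its variance need not be small.

Identity (1) also shows that $\tau$ always lies in the interval $\tau_S\pm\sqrt V/(2\sigma)$. Given $Z$, we let $\hat\tau$ be the point of this interval nearest to $\langle Z,Y\rangle/\langle Z,A\rangle$, or $\tau_S$ if the ratio is undefined. Distinguishing whether or not $\langle r,f\rangle\ge-\sigma^2/2$ gives
$$|\hat\tau-\tau|\le\min\left[\frac{\sqrt V}{\sigma},\ \frac2{\sigma^2}\Big\{|\langle r,g\rangle|+\frac{\sqrt V}\sigma\langle r,f\rangle_-\Big\}\right],\tag{4}$$
where $x_-=\max(-x,0)$.

We will simulate independent random sets inside $S$. Suppose that each index, independently, would occur in at least one of these sets with probability at most $q$. Independent additions then enlarge their union to a set distributed as $S$. We can therefore draw the sets from their conditional law given $S$.

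Let $\mathcal E=\bigoplus_j\mathcal H_j$, with norm $\|b\|^2=\sum_j\|b_j\|^2$. Put $Xb=\sum_jb_j$, so that $(X^*r)_j=P_jr$. Fix an integer $k\ge2$ and set
$$\rho=\frac q{2k},\qquad\rho'=\frac q{2k^2},\qquad\theta_i=\frac2{i+1},\qquad\gamma_i=\frac{\rho i}4 .$$
For $i=1,\dots,k$, let $\Pi_i$ contain an independent Poisson($\rho$) number of copies of each index. Let $R_i=(I+\sum_{j\in\Pi_i}P_j)^{-1}$, which returns the residual of a ridge regression on $\Pi_i$.

A *run* starts at $\hat r_0=A$, $\hat z_0=0$ and proceeds by
$$\begin{aligned}\hat r_i&=R_i\{(1-\theta_i)\hat r_{i-1}+\theta_i(A-X\hat z_{i-1})\},\\ \hat w_i&=\hat z_{i-1}+\gamma_iX^*\hat r_i,\\ \hat z_i&=\Xi_iD_i\hat w_i .\end{aligned}\tag{5}$$
Here $\Xi_i$ multiplies each coordinate by an independent Bernoulli($\rho'$) variable divided by $\rho'$. The operator $D_i$ sets the coordinates in a flagged set $F_i$ to zero.

We perform $k$ runs, which share the $R_i$ and $D_i$ but use independent $\Xi_i$. Run $i$ stops at $\hat w_i$ and defines
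$$F_i=\{j:\|\hat w_{ij}\|>\sqrt\delta\}.$$
The instrument is $Z=\hat r_k$ from run $k$. The total inclusion probability is at most $k\rho+k^2\rho'=q$, and only coordinates in $S$ ever need to be evaluated. So $Z$ can be computed from the law of $(A,L_S)$.

On average, (5) is an accelerated proximal iteration [12,13] on *all* covariates. Each ridge step can use only a share $1/k$ of the recording probability, but acceleration gains a factor $k^2$. Flagging removes covariates whose presence in $S$ would matter individually, and by (B) this costs little.

### 3.3 Attainable accuracy

For $\lambda>0$, let $a(\lambda)$ minimize $\|A-Xb\|^2+\lambda\|b\|^2$ over $b\in\mathcal E$. Consider the condition

- **(B+)** $\max_j\|a_j(\lambda)\|\le\delta$ for all $\lambda>0$.

Under (A), letting $\lambda\to0$ shows that (B+) implies (B) for the representation of $f$ of smallest norm.

**Theorem 3.** *Let $\mathcal R_0(\delta)=\inf_{\hat\tau}\sup\mathbb E|\hat\tau-\tau|$, with the supremum over all systems satisfying (A) and (B+). Let $\mathcal R_1(\delta)$ be the same quantity when (C) is also imposed, and put $\ell=\log(1/\delta)$. There are universal constants $c,C>0$ such that, for $\delta\le\delta_0(q,V,\sigma)$,*
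$$\frac{c(1-q)}{\sigma^2q\ell}\le\mathcal R_1(\delta)\le\frac C{\sigma^2q\ell},$$
$$\frac c{\sigma^2}\sqrt{\frac{V(1-q)}{q\ell}}\le\mathcal R_0(\delta)\le\frac C{\sigma^2}\sqrt{\frac V{q\ell}} .$$
*The lower bounds use jointly normal vector-valued covariates, whose dimension grows as $\delta\to0$. For jointly normal scalar covariates, the minimax error is still at least $c(q,\sigma)/\ell^2$.*

One rule attains both upper bounds. It repeatedly regresses the current exposure residual on a random recorded covariate, as in randomized coordinate descent [14], and extrapolates the resulting trajectory. Polynomial extrapolation of this kind is familiar from the estimation of support size [15] and of explained variance [16].

## 4 Discussion

Under random recording and conditions (A) to (C), both sides of the debate on adjustment have a point. No selection rule has a better worst case than adjusting for everything, and M-bias can nevertheless be as serious as confounding. Both biases can be removed in the limit once the analysis goes beyond choosing an adjustment set.

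Random recording is a strong assumption, and $q$ must be supplied or varied in a sensitivity analysis. Theorem 2 extends to known unequal probabilities of at least $q$, by thinning. It also allows covariates that are always recorded and have large effects. One projects these out of $A$, $Y$ and every $\mathcal H_j$, which preserves (A) and (B) for the remaining covariates.

Our results concern identification, and we make no claim about sampling error. The lower bounds show that accurate recovery can require an enormous number of covariates, so practical use will need restrictions on their dependence. We have not determined the exact rate under (B) alone, or for scalar covariates entering linearly.

## Appendix

Throughout, $a=(f_1,\dots,f_p)\in\mathcal E$, so that $f=Xa$ and $\|a\|\le1$.

### Worst-case bias of adjustment (Theorem 1)

We use Maurey's sampling argument [17]. For any real $t$,
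$$\mathbb E\|Q_Sf\|^2\le\mathbb E\Big\|f-\frac tq\sum_{j\in S}f_j\Big\|^2\le(1-t)^2V+t^2\frac{1-q}q .$$
The minimum over $t$ is $v$. Likewise $\mathbb E\|Q_Sg\|^2\le v$.

(i) With $x=\|Q_Sf\|^2$, identity (1) gives $|\tau_S-\tau|\le\|Q_Sg\|\sqrt x/(x+\sigma^2)$. The function $x/(x+\sigma^2)^2$ is at most its value at $\min(x,\sigma^2)$, and this majorant is concave and nondecreasing. The Cauchy–Schwarz and Jensen inequalities give (2).

(ii) Here $\langle f,g\rangle=0$, so $\tau_\emptyset=\tau$. Let $u$ be the residual of $f$ on the recorded covariates with $f_j\ne0$, and define $u'$ similarly from $g$. These residuals are orthogonal, and by the argument above their expected squared norms are at most $v$.

Put $y=\|u\|^2$; the bias is zero if $y=0$. We have $Q_Su=Q_Sf$, and its component orthogonal to $u$ has squared norm $x-x^2/y$. Also $\langle Q_Sf,g\rangle=\langle Q_Su,u'\rangle$. Hence
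$$|\tau_S-\tau|^2\le\|u'\|^2\frac{x-x^2/y}{(x+\sigma^2)^2}\le\|u'\|^2\frac y{4\sigma^2(y+\sigma^2)},$$
the maximum over $x$ being at $x=\sigma^2y/(y+2\sigma^2)$. The last fraction is concave and increasing in $y$, so (3) follows as before.

(iii) Take $m>V$ standard normal covariates with common correlation $(V-1)/(m-1)$. Then $U=m^{-1/2}\sum_jL_j$ has variance $V$. As $m\to\infty$,
$$\|Q_SU\|^2=V-\frac{|S|V^2/m}{1+(|S|-1)(V-1)/(m-1)}\to v$$
in probability. Let $\epsilon$ be an independent standard normal variable.

For (2), take $A=\kappa U+\sigma\epsilon$ and $Y=U$, with $\kappa^2=v_0/v$. Then $\tau=0$ and $\tau_T=\kappa\|Q_TU\|^2/(\kappa^2\|Q_TU\|^2+\sigma^2)$. This is nonincreasing in $T$, and $\tau_S$ tends to the bound.

For (3), add an independent second group with normalized sum $U'$, and $m$ copies of the collider $U+tU'$. Take $A=U+\sigma\epsilon$ and $Y=U'$. In the limit, $x=vt^2/(1+t^2)$ and
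$$|\langle Q_Sf,g\rangle|=v|t|/(1+t^2)=\{v(x-x^2/v)\}^{1/2}.$$
Choosing $t$ so that $x=\sigma^2v/(v+2\sigma^2)$ gives the bound.

In both cases the biases are bounded, so their expectations converge, and $\max_j\|f_j\|\le m^{-1/2}$. ∎

### Ridge regression on a random set of covariates

The following lemma replaces all assumptions on the dependence between covariates.

**Lemma.** *Let $\Pi$ contain an independent Poisson($\rho$) number of copies of each index. Put $R=(I+\sum_{j\in\Pi}P_j)^{-1}$ and $N=X^*RX$. For fixed $b\in\mathcal E$, a fixed centred variable $r$ of finite variance, and $y=X^*Rr$,*
$$\mathbb E\langle b,Nb\rangle\le2\|b\|^2/\rho,\tag{6}$$
$$\rho\,\mathbb E\|y\|^2\le4\,\mathbb E\langle Rr,r-Rr\rangle,\tag{7}$$
$$\rho^2\,\mathbb E\langle y,Ny\rangle\le4000\,\mathbb E\langle Rr,r-Rr\rangle.\tag{8}$$
*Consequently, for each $M\ge1$, each of $R$, $RX$, $X^*R$ and $N$ is the sum of an operator of norm at most $M$ and an operator $W$ with $\mathbb E\|Wu\|^2\le C_\rho\|u\|^2/M$ for every fixed $u$. Here $C_\rho$ depends only on $\rho$.*

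*Proof.* Let $X_\Pi$ be the summation map on the direct sum of the spaces attached to the points of $\Pi$, so that $R=(I+X_\Pi X_\Pi^*)^{-1}$. Then $\langle r,Rr\rangle=\min_c(\|r-X_\Pi c\|^2+\|c\|^2)$. For $r=Xb$, assign $b_j/\rho$ to each copy of $j$. Each of the two terms then has mean $\|b\|^2/\rho$, which proves (6).

Put $\eta=X_\Pi^*Rr$ and $K=I-X_\Pi^*RX_\Pi=(I+X_\Pi^*X_\Pi)^{-1}$. Then $0\preceq K\preceq I$ and $\|\eta\|^2=\langle Rr,r-Rr\rangle$.

For a set $J$ of one or two points of $\Pi$, let $R^J$ be the operator $R$ computed without them. Put $N^J=X_J^*R^JX_J$ and $y^J=X_J^*R^Jr$, and note that $0\preceq N^J\preceq|J|I$. The identity $R^J=R+R^JX_JX_J^*R$ gives
$$K_{JJ}^{-1}=I+N^J,\qquad y^J=K_{JJ}^{-1}\eta_J .\tag{9}$$

We use Mecke's formula [18, Chapter 4]. For bounded $\Phi$, with the sum on the left over ordered tuples of distinct points of $\Pi$, it states that
$$\mathbb E\sum_{x_1,\dots,x_d}\Phi(x_1,\dots,x_d,\Pi\setminus\{x_1,\dots,x_d\})=\rho^d\sum_{j_1,\dots,j_d=1}^p\mathbb E\,\Phi(j_1,\dots,j_d,\Pi).$$
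With $d=1$, it gives $\rho\,\mathbb E\|y\|^2=\mathbb E\sum_{|J|=1}\|y^J\|^2\le4\,\mathbb E\|\eta\|^2$, which is (7). With $d=2$, it gives
$$\rho^2\,\mathbb E\langle y,Ny\rangle=\mathbb E\sum_{|J|=2}\langle y^J,\mathrm{off}(N^J)y^J\rangle,\tag{10}$$
where off retains the off-diagonal blocks. We bound this sum for every $\Pi$.

For a pair $J$, split $K_{JJ}=\Delta+O$ into its diagonal and off-diagonal blocks, and put $B_\pm=(\Delta\pm O)^{-1}$. These two operators are conjugate under a sign change of one block. By (9), $\|B_\pm\|\le3$ and $\|\Delta^{-1}\|\le2$. Also $\|O\|\le1$. Since
$$\mathrm{off}(N^J)=(B_+-B_-)/2=-B_+OB_-,$$
the summand in (10) equals $-\langle B_+^2\eta_J,OB_-B_+\eta_J\rangle$.

Put $s_J=\|O\Delta^{-1}\eta_J\|+\|O\Delta^{-2}\eta_J\|$. From $B_\pm=\Delta^{-1}\mp B_\pm O\Delta^{-1}$ we get
$$B_\pm B_+\eta_J=\Delta^{-2}\eta_J\mp B_\pm O\Delta^{-2}\eta_J-B_\pm B_+O\Delta^{-1}\eta_J .$$
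Both vectors are thus within $9s_J$ of $\Delta^{-2}\eta_J$. The summand is therefore within $99s_J^2$ of $-\langle\Delta^{-2}\eta_J,O\Delta^{-2}\eta_J\rangle$.

For any vector $u$ indexed by $\Pi$, the inequality $0\preceq K\preceq I$ implies
$$\Big|\sum_J\langle u_J,Ou_J\rangle\Big|\le\|u\|^2,\qquad\sum_J\|Ou_J\|^2=\sum_x\sum_{x'\ne x}\|K_{x'x}u_x\|^2\le\|u\|^2 .$$
Apply this with $u=(\mathrm{diag}\,K)^{-1}\eta$ and $u=(\mathrm{diag}\,K)^{-2}\eta$, where $\mathrm{diag}\,K$ is the block diagonal part of $K$. It shows that the sum in (10) is at most $(16+99\cdot40)\|\eta\|^2$, which proves (8).

For the last assertion, note that $\langle Rr,r-Rr\rangle\le\langle r,Rr\rangle\le\|r\|^2$. Thus (6) to (8), used with $r=Xb$ and with general $r$, give
$$\mathbb E\langle b,N^2b\rangle+\mathbb E\langle b,N^3b\rangle\le C_\rho\|b\|^2,\qquad\mathbb E\langle y,Ny\rangle\le C_\rho\|r\|^2 .$$
Let $E_M$ be the spectral projection of $N$ on $(M,\infty)$. Since $\|RXb\|^2\le\langle b,Nb\rangle$, the operators $RX(I-E_M)$, $(I-E_M)X^*R$ and $N(I-E_M)$ have norm at most $M$. The remainders satisfy
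$$\|RXE_Mb\|^2\le\frac{\langle b,N^2b\rangle}M,\quad\|E_My\|^2\le\frac{\langle y,Ny\rangle}M,\quad\|NE_Mb\|^2\le\frac{\langle b,N^3b\rangle}M .$$
Finally, $\|R\|\le1$. ∎

### Identification (Theorem 2)

Fix $k$ and take any sequence of systems satisfying (A) and (B) with $\delta\to0$. Constants in $O(1)$ may depend on $k,q,V$. Since $R_ie=e$ and $X^*e=0$, replacing $A$ by $f$ in (5) only subtracts $e$ from each $\hat r_i$. We make this replacement, so that $Z=e+\hat r_k$.

Let $\mathcal G$ be generated by all the $\Pi_i$ and $F_i$. Let $\mathcal G_i$ be generated by $\Pi_1,\dots,\Pi_i$ and $F_1,\dots,F_{i-1}$. For the analysis, consider one further run with its own independent $\Xi_i$; hats now refer to this run. The conditional law of its $(\hat r_i,\hat w_i)$ given $\mathcal G$ depends only on $\mathcal G_i$, and equals the conditional law of the corresponding pair in run $i$ given $\mathcal G_i$.

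Denote the conditional means given $\mathcal G$ by $r_i,w_i,z_i$. They follow (5) with $\Xi_i$ replaced by the identity.

*Step 1: fluctuations.* For a random vector $\xi$, put
$$\nu(\xi)=\sup_{\|u\|\le1}\mathrm{Var}(\langle u,\xi\rangle\mid\mathcal G).$$
Call $\xi$ *diffuse* if $\mathbb E\|\xi\|^2=O(1)$ and $\nu(\xi)\to0$ in probability. Fixed linear combinations of diffuse vectors are diffuse. We show by induction that $\hat r_i,\hat w_i,\hat z_i$ are diffuse, starting from the constants $\hat r_0=f$ and $\hat z_0=0$.

The vectors $\hat r_i$ and $\hat w_i-\hat z_{i-1}$ are linear combinations of terms $T\xi$. Here $T$ is one of the four operators in the Lemma, built from $\Pi_i$, and $\xi\in\{f,\hat r_{i-1},\hat z_{i-1}\}$ is independent of $\Pi_i$. The Lemma with $M=1$ gives $\mathbb E\|T\xi\|^2=O(1)$. For general $M$,
$$\nu(T\xi)\le2M^2\nu(\xi)+2\,\mathbb E(\|W\xi\|^2\mid\mathcal G),$$
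and the last term has mean $O(1)/M$. Letting $\delta\to0$ and then $M\to\infty$ shows that $\hat r_i$ and $\hat w_i$ are diffuse.

Next fix $\varepsilon>0$ and suppose $\sqrt\delta\le\varepsilon/2$. At most $\|w_i\|^2/\varepsilon^2$ coordinates have $\|w_{ij}\|>\varepsilon$. If such a coordinate is not flagged, then run $i$ deviates from $w_i$ by at least $\varepsilon/2$ in the direction of $w_{ij}$. By Chebyshev's inequality,
$$\mathbb P\big(\max_j\|z_{ij}\|>\varepsilon\mid\mathcal G_i\big)\le4\|w_i\|^2\nu(\hat w_i)/\varepsilon^4 .$$
Hence $\max_j\|z_{ij}\|\to0$ in probability. Finally,
$$\langle u,\hat z_i-z_i\rangle=\langle D_i\Xi_iu,\hat w_i-w_i\rangle+\langle u,(\Xi_i-I)z_i\rangle,$$
and the two terms are conditionally uncorrelated. This gives
$$\nu(\hat z_i)\le\{\nu(\hat w_i)+\max_j\|z_{ij}\|^2\}/\rho'.$$
Also $\mathbb E\|\hat z_i\|^2\le\mathbb E\|\hat w_i\|^2/\rho'$, which completes the induction.

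*Step 2: progress of the mean.* Put $\Gamma_i=\rho i(i+1)/8$, so that $\Gamma_i-\Gamma_{i-1}=\gamma_i=\theta_i\Gamma_i$. Write $r_i=R_ix_i$, where
$$\Gamma_ix_i=\Gamma_{i-1}r_{i-1}+\gamma_iX(a-z_{i-1}).$$
Expanding $w_i=z_{i-1}+\gamma_iX^*r_i$ gives
$$\|w_i-a\|^2=\|z_{i-1}-a\|^2-2\langle r_i,\Gamma_ix_i-\Gamma_{i-1}r_{i-1}\rangle+\gamma_i^2\|X^*r_i\|^2 .$$
Since $2\langle r_i,r_{i-1}\rangle\le\|r_i\|^2+\|r_{i-1}\|^2$, it follows that
$$\begin{aligned}\Gamma_i\|r_i\|^2+\|w_i-a\|^2\le{}&\Gamma_{i-1}\|r_{i-1}\|^2+\|z_{i-1}-a\|^2\\&+\gamma_i^2\|X^*r_i\|^2-2\Gamma_i\langle r_i,x_i-r_i\rangle .\end{aligned}$$
The last line has nonpositive mean by (7), because $x_i$ is independent of $\Pi_i$ and $4\gamma_i^2/\rho\le2\Gamma_i$.

By (B), $\|z_i-a\|^2\le\|w_i-a\|^2+\delta^2|F_i|$. By the definition of $F_i$, $\delta^2\,\mathbb E|F_i|\le\delta\,\mathbb E\|\hat w_i\|^2\to0$. Summing over $i$ gives
$$\limsup\mathbb E\|r_k\|^2\le\frac1{\Gamma_k}=\frac{16}{q(k+1)} .$$

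*Step 3: conclusion.* By Step 1, the output of run $k$ satisfies $\langle\hat r_k,u\rangle=\langle r_k,u\rangle+o_P(1)$ for $u=f$ and $u=g$. Inequality (4) and Step 2 give
$$\limsup\mathbb E|\hat\tau-\tau|\le C(V,\sigma)/\sqrt{qk}.$$
The sequence of systems was arbitrary, so the same bound holds for the supremum over systems. Letting $k=k(\delta)$ tend to infinity slowly enough proves the theorem. ∎

### Upper bounds in Theorem 3

Put $G=XX^*=\sum_jP_j$ and $\Sigma=X^*X$. Then $a(\lambda)=\Sigma(\Sigma+\lambda)^{-1}a$.

*A consequence of (B+).* Complexify the spaces. The function $a(\lambda)$ is analytic on the sector $|\arg\lambda|\le5\pi/6$, $\lambda\neq0$. Its norm there is at most 2, because $x/|x+\lambda|\le2$ for $x\ge0$. Hadamard's three-lines theorem in the variable $\log\lambda$ gives $\|a_j(\lambda)\|\le2\delta^{1/5}$ on the rays $\arg\lambda=\pm2\pi/3$. Along these rays,
$$xe^{-\theta x}=\frac1{2\pi\mathrm i}\int e^{\theta\lambda}\frac x{x+\lambda}\,d\lambda\qquad(x\ge0,\ \theta>0).$$
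Since $X^*e^{-\theta G}f=\Sigma e^{-\theta\Sigma}a$, we obtain
$$\|P_je^{-\theta G}f\|\le2\delta^{1/5}/\theta .\tag{11}$$

*The trajectory.* Give each index an independent unit-rate Poisson clock on $[0,q]$. These can be simulated inside $S$, since $1-e^{-q}\le q$. Let $h(s)=\delta^{1/8}$ for $s\le q/2$, and $h(s)=1$ afterwards.

Start from $A$, and apply $I-h(s)P_j$ whenever clock $j$ rings at time $s$. The result at time $t$ is $e+r_t$, with $r_0=f$. Put $\theta(s)=\int_0^sh$ and $m_s=e^{-\theta(s)G}f$.

Fix $t$ and $u$. Let $u_s$ be the result of applying to $u$ the updates in $(s,t]$, latest first. Then $\langle u_s,m_s\rangle$ equals $\langle u,m_t\rangle$ at $s=t$ and $\langle u,r_t\rangle$ at $s=0$. As $s$ decreases, it jumps by $-h\langle P_ju_s,m_s\rangle$ at unit rate for each $j$, and drifts at rate $h\langle u_s,Gm_s\rangle$. It is therefore a bounded martingale. Hence $\mathbb Er_t=m_t$ and
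$$\begin{aligned}\mathrm{Var}\langle u,r_t\rangle&=\mathbb E\int_0^th^2\sum_j\langle P_ju_s,P_jm_s\rangle^2ds\\&\le\sup_{s,j}\{h(s)\|P_jm_s\|^2\}\ \mathbb E\int_0^th\sum_j\|P_ju_s\|^2ds .\end{aligned}$$
Each update lowers $\|u_s\|^2$ by at least $h\|P_ju_s\|^2$, so the last expectation is at most $\|u\|^2$. Use $\|m_s\|^2\le V$ for $s\le q/2$, and (11) with $\theta\ge\delta^{1/8}q/2$ afterwards. This gives
$$\mathrm{Var}\langle u,r_t\rangle\le(V+16/q^2)\,\delta^{1/8}\|u\|^2 .\tag{12}$$

*Extrapolation.* Let $k=\lceil\ell/32\rceil$, let $T_k$ be the Chebyshev polynomial, and define
$$\Psi(y)=\frac{y\{1-T_k(y)\}}{k^2(1-y)}=\sum_{i=1}^kc_iy^i .$$
On $[0,1]$ we have $|T_k|\le1$ and $|T_k'|\le k^2=T_k'(1)$. Therefore $\Psi(1)=1$, $0\le\Psi\le1$ and $\Psi(y)\le2y/\{k^2(1-y)\}$. The absolute coefficients of $T_k$ sum to at most $(1+\sqrt2)^k$, so $\sum_i|c_i|\le\exp(k)$.

Take $Z=e+r$ with $r=\sum_ic_ir_{t_i}$ and $t_i=q/2+iq/(2k)$. Then $\mathbb Er=\phi(G)f$, where
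$$\phi(x)=e^{-\theta(q/2)x}\Psi(e^{-qx/(2k)})\in[0,1],\qquad x\phi(x)\le\frac4{qk}\le\frac{128}{q\ell}.$$
Thus $\mathbb E\langle r,f\rangle\ge0$. Moreover $\|\phi(G)f\|^2=\langle a,\Sigma\phi(\Sigma)^2a\rangle$, so that
$$|\mathbb E\langle r,g\rangle|\le\{128V/(q\ell)\}^{1/2}.$$
Under (C), $g=Xb$ with $\|b\|\le1$, and this improves to $|\langle a,\Sigma\phi(\Sigma)b\rangle|\le128/(q\ell)$.

By (12), the standard deviations of $\langle r,f\rangle$ and $\langle r,g\rangle$ are at most $C(q,V)\delta^{1/32}$. Inequality (4) now gives both upper bounds. ∎

### Lower bounds in Theorem 3

We construct blocks of $k\ge2$ covariates that conceal a sign unless all $k$ are recorded. The flow on the cube used below resembles that of learning graphs [19].

*One block.* Put $t_0=t_k=1$ and $t_l=\sqrt{l(k-l)}$ for $0<l<k$. Then $\Lambda=\sum_l1/t_l$ lies in $[2,6]$, by convexity and $\int_0^k\{x(k-x)\}^{-1/2}dx=\pi$.

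For $T\subseteq[k]=\{1,\dots,k\}$, take independent centred normal variables $\zeta_T$ of variance $\binom k{|T|}t_{|T|}$. Given signs $s_1,\dots,s_k$, put $s_T=\prod_{j\in T}s_j$, $\chi=s_{[k]}$ and
$$L_j=(\zeta_T-s_j\zeta_{T\cup\{j\}}:\ j\notin T),\qquad u=\zeta_\emptyset-\zeta_{[k]} .$$
The entries of any one $L_j$ are independent. The averages $\bar\zeta_l=\binom kl^{-1}\sum_{|T|=l}s_T\zeta_T$ are independent with variances $t_l$, and $u=\bar\zeta_0-\chi\bar\zeta_k$.

Let $n_l=k\binom{k-1}l$, and define
$$w_{jl}=n_l^{-1}\sum_{|T|=l,\ j\notin T}s_T(\zeta_T-s_j\zeta_{T\cup\{j\}})\in\mathcal H_j .$$
Counting terms gives $\sum_jw_{jl}=\bar\zeta_l-\bar\zeta_{l+1}$ and
$$\sum_{l=0}^{k-1}\sum_j\|w_{jl}\|^2=\sum_{l=0}^{k-1}\Big(\frac{t_l}{k-l}+\frac{t_{l+1}}{l+1}\Big)\le2\sum_{l=1}^k\sqrt{k/l}\le4k .\tag{13}$$

The variable $\psi=\Lambda^{-1}\sum_l\bar\zeta_l/t_l$ has variance $1/\Lambda$ and satisfies $\langle\psi,\zeta_T\rangle=s_T/\Lambda$. It is therefore independent of $(L_1,\dots,L_k)$. With $c_l=\Lambda^{-1}\sum_{i>l}1/t_i\in[0,1]$,
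$$u-(1-\chi)\psi=\sum_{l=0}^{k-1}\{c_l+\chi(1-c_l)\}(\bar\zeta_l-\bar\zeta_{l+1}).$$
The right side is thus the projection of $u$ on the covariates. Its coefficients lie in $[-1,1]$, and the $w_{jl}$ are orthogonal for fixed $j$. By (13), it has a representation with sum of squares at most $4k$. The residual variance $d$ of $u$ is $0$ if $\chi=1$, and $4/\Lambda\in[2/3,2]$ if $\chi=-1$.

*The system.* Replace each $L_j$ by $m=\max(1,\lfloor1/(2q)\rfloor)\ge1/(4q)$ identical copies. This reduces the sum of squares to $4k/m$. The probability that some copy of $L_j$ is recorded is at most $q'=\max(q,1/2)$.

Take $n=\lceil\delta^{-2}\rceil$ independent blocks with a common $\chi$, and set $k=\lceil\log(2n)/\log(1/q')\rceil$. Let $U$ be the sum of the blocks' variables $u$, divided by $\sqrt n$. With $\epsilon$ an independent standard normal variable, put
$$A=\alpha U+\sigma\epsilon,\qquad Y=\beta U,\qquad\alpha=\{m/(4k)\}^{1/2}.$$
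If $U_0$ is the projection of $U$ on the covariates, then
$$\tau=\frac{\alpha\beta d}{\alpha^2d+\sigma^2},\qquad f=\alpha U_0,\qquad g=\frac{\beta\sigma^2}{\alpha^2d+\sigma^2}U_0 .$$
Since $\|U_0\|^2\le2$, condition (A) holds for small $\delta$ when $\beta=\sqrt{V/2}$. Conditions (A) and (C) hold when $\beta=\alpha$. The operator $\Sigma$ is block diagonal and each block of $a$ has norm at most $n^{-1/2}\le\delta$. The same is then true of $a(\lambda)$, so (B+) holds.

*Indistinguishability.* For either value of $\chi$, draw the sign vectors of the blocks independently and uniformly among those with product $\chi$. The law of $(A,Y,L_S)$ depends only on the signs of recorded covariates. With probability at least $1-n(q')^k\ge1/2$, every block has an unrecorded sign. The recorded signs are then independent and uniform under both values of $\chi$.

Since $\tau=0$ when $\chi=1$, every rule has worst-case mean error at least one quarter of the value of $\tau$ at $\chi=-1$. As $\delta\to0$ we have $\alpha\to0$ and $\alpha^2\ge c(1-q)/(q\ell)$. The error is therefore at least a universal multiple of $\alpha\beta/\sigma^2$, and the two choices of $\beta$ give the two lower bounds.

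*Scalar covariates.* Take instead independent standard normal variables $\zeta_0,\dots,\zeta_k$, with $L_j=\zeta_{j-1}-s_j\zeta_j$ and $u=\zeta_0-\zeta_k$. The same argument applies with $\bar\zeta_l=s_1\cdots s_l\zeta_l$ and $t_l=1$. Now $\bar\zeta_l-\bar\zeta_{l+1}=\pm L_{l+1}$, so the sum of squares is at most $2k$, and $d=4/(k+1)$ when $\chi=-1$. With $\beta=\alpha$, this gives the bound $c(q,\sigma)/\ell^2$. ∎

Finally, take $\alpha=\beta=1/\sqrt2$ in the vector-valued construction. Then $\max_j\|f_j\|\le(2k/n)^{1/2}\to0$ and the variance conditions in (A) hold, while the two values of $\tau$ stay apart. Theorem 2 therefore fails without a bound on $\sum_j\|f_j\|^2$.
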